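# Local Acceptance Can Select Saddles and Maximizers: Limit Points of a Decentralized Trust-Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which stationary points are selected by Wang's decentralized trust-region method, in which every agent accepts or rejects its own gradient-tracking step. We show that the decisions of one agent can destroy almost sure saddle avoidance. First, take any smooth problem with at least three agents and a nondegenerate saddle of arbitrary index. Under a condition coupling the network and the test parameters, we move one quadratic term between two agents and choose constant positive definite models so that the saddle attracts an open set of initial points. The average objective is unchanged, Wang's stability condition holds on every trajectory, and capture survives small $C^2$ perturbations. The coupling condition holds on every contracting network for sufficiently small relaxation and a sufficiently strict test, and for all test parameters on sufficiently large, well-mixing networks. Second, we drop the stability condition and assume perfect mixing. For suitable test parameters, every $C^2$ objective with bounded Hessian then has a splitting on which, from almost every start, the method obeys an ascent inequality and can converge only to points with negative semidefinite Hessian. Within a class of isotropic splittings with reciprocal radius factors, we determine exactly which parameters permit this reversal.

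**Keywords:** Decentralized optimization · Trust-region method · Gradient tracking · Local rejection · Saddle avoidance

**Mathematics Subject Classification:** 90C26 · 90C30 · 65K05

## 1 Introduction

Let $n$ agents seek a minimizer of

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d, \tag{1}$$

where the possibly nonconvex function $f_i$ is known only to agent $i$. We call $(f_1,\dots,f_n)$ a *splitting* of $f$. In the trust-region (TR) method of Wang [12], each agent builds a trial step from its gradient tracker and judges it by a private ratio test. Wang proves that stationarity, consensus and tracking residuals vanish under a stability condition that allows infinitely many rejections.

Wang also shows that one round of successful trials can increase $f$ [12, Example 3.1], and that rejections can recur forever [12, Proposition 4.6]. These observations suggest a question on which vanishing residuals are silent. *Can recurring local decisions change the type of stationary point that the method finds?*

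They can, in two ways. A local ratio measures the curvature of $f_i$ along the trial, so it can act as a switch that reads the direction of $\nabla f$ and steers the iterates into a saddle. A periodic pattern of rejections can also interact with the memory of the trackers and reverse the direction of the whole method.

### 1.1 Related Work and the Gap Addressed

Gradient descent with a small fixed step avoids strict saddles from almost every start [5], and there are analogous results for the heavy-ball method [10]. Daneshmand, Scutari and Kungurtsev [2] prove avoidance for fixed-step gradient tracking (GT) [3, 8] under a suitable random initialization. This is the closest second-order result. The analyses of Wang [12] and of Wu and Wang [13] allow variable local metrics and establish first-order stationarity.

Muşat and Boumal prove avoidance for a modified Armijo search whose step eventually stabilizes [6], and treat prescribed step sequences in [7]. They point out that stable manifold arguments do not cover step selection that keeps depending on the iterates. For local TR acceptance, we show that the conclusion itself fails, on an open set of problems.

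Failures are known in other settings. A large step can map an open set exactly onto a saddle, an effect removed by perturbing the step [6, Remarks 6 and 12]. An open basin occurs in a sparse optimization problem without strict complementarity [9, Proposition 7.3]. Stochastic gradient descent with a large step can converge to a maximizer [14]. Our constructions are smooth and deterministic, and the average objective is given in advance.

Two ideas come from control theory: stabilization by a relay [11], and stabilization by periodic gains [1]. The work here is to make the unmodified ratio test generate these controls through the tracking recursion.

### 1.2 Contributions and Scope

A *nondegenerate saddle* is a stationary point with a nonsingular indefinite Hessian. There are three contributions.

1. Theorem 3.4 makes any nondegenerate saddle attract an open set of starts, provided $n\ge3$ and the parameters satisfy (9). Only one node ever rejects, whatever the index. The network may vary with time, and the hypotheses of Wang's convergence theorem hold. With perfect mixing, the basin can contain a full neighborhood of the saddle (Corollary 3.5).

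2. Proposition 3.6 shows, for locally quadratic objectives, that the feedback in the decisions is essential. Each fixed sequence of step lengths accounts for only a null set of the captured consensus starts.

3. Theorems 4.3 and 4.4 treat perfect mixing, isotropic splittings and reciprocal radius factors. They give a necessary and sufficient parameter condition for the existence of a regular stable design that ascends, and describe its limits.

These are worst-case results. The splittings and models are designed, and the local objectives can have much larger curvature than $f$. We do not claim that capture is typical in applications.

Section 2 recalls the method. Sections 3 and 4 treat capture and reversal, and Section 5 concludes.

### 1.3 Notation

The rows of $X,Y,D,G(X)\in\mathbb R^{n\times d}$ are the transposes of $x_i,y_i,d_i,\nabla f_i(x_i)$. A bar denotes a row average. We put $J=\mathbf 1\mathbf 1^{\mathsf T}/n$, $X_\perp=(I-J)X$ and $g^k=\nabla f(\bar x^k)$. Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$. The *consensus start* $x$ is $X^0=\mathbf 1x^{\mathsf T}$. SPD means symmetric positive definite.

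## 2 The Iteration and Its Local Test

Fix $0<\alpha\le1$, $0<\eta_1<\eta_2<1$, $0<\gamma_{\rm dec}<1<\gamma_{\rm inc}$ and $0<\delta_i^0\le\delta_{\max}$. We need only constant SPD models $B_i$. Algorithm 1 of [12] starts from $Y^0=G(X^0)$. With the round index suppressed, node $i$ computes

$$s_i=\alpha\operatorname*{argmin}_{\|s\|\le\delta_i\|y_i\|}\{y_i^{\mathsf T}s+\tfrac12s^{\mathsf T}B_is\},\qquad
\rho_i=\frac{f_i(x_i)-f_i(x_i+s_i)-(y_i-\nabla f_i(x_i))^{\mathsf T}s_i}{-y_i^{\mathsf T}s_i-\frac12s_i^{\mathsf T}B_is_i}.$$

If $\rho_i<\eta_1$, it rejects, sets $d_i=0$ and multiplies $\delta_i$ by $\gamma_{\rm dec}$. Otherwise it sets $d_i=s_i$. The factor of an accepted trial is unchanged unless $\rho_i\ge\eta_2$. In that case the trial is *very successful* and the factor becomes $\min\{\gamma_{\rm inc}\delta_i,\delta_{\max}\}$. A zero tracker gives a very successful zero step. The round ends with

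$$X^{k+1}=W_k(X^k+D^k),\qquad Y^{k+1}=W_kY^k+G(X^{k+1})-G(X^k), \tag{2}$$

where $W_k$ is doubly stochastic and $\|W_k-J\|\le\beta<1$. Summing rows gives $\bar x^{k+1}=\bar x^k+\bar d^k$ and $\bar y^k=n^{-1}\sum_i\nabla f_i(x_i^k)$.

**What the test observes.** For a nonzero trial $s$ at $x$, define

$$R=\frac{2[f_i(x+s)-f_i(x)-\nabla f_i(x)^{\mathsf T}s]}{\|s\|^2},\qquad \vartheta=2-\eta_1(2-\alpha)\in(0,2).$$

Any Lipschitz constant of $\nabla f_i$ bounds $|R|$.

**Lemma 2.1 (Ratio and observed curvature).** *Let $y\ne0$.*

*(i) If $B=bI$, then $s=-ty$ with $t=\alpha\min\{\delta,1/b\}$, and*

$$\rho=\frac{2-tR}{2-tb}. \tag{3}$$

*Acceptance implies $tR\le\vartheta$. The trial is accepted if $tR\le2(1-\eta_1)$ and very successful if $R\le0$.*

*(ii) If $\delta\ge\|B^{-1}\|$, then $s=-\alpha B^{-1}y$, and the trial is accepted if $\alpha\|B^{-1}\|R\le\vartheta$.*

*Proof.* The numerator of $\rho$ is $-y^{\mathsf T}s-R\|s\|^2/2$. This gives (3), and the rest of (i) follows from $0<tb\le\alpha$. In (ii) the unconstrained minimizer is feasible, and $\rho=(2-\alpha R\|s\|^2/s^{\mathsf T}Bs)/(2-\alpha)$. Now use $\|s\|^2\le\|B^{-1}\|s^{\mathsf T}Bs$. □

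**The stability condition.** Let every $\nabla f_i$ be $L$-Lipschitz, and let $\kappa_f$ be the Lipschitz modulus of $x\mapsto n^{-1/2}G(\mathbf 1x^{\mathsf T})_\perp$ in the Frobenius norm. Wang uses three uniform bounds $\Gamma_A,\chi_A,\sigma_A$, on the mean, the normalized coupling and the Schur complement of the accepted inverse models. The accepted inverse at node $i$ lies between $0$ and $B_i^{-1}$. By [12, Proposition 4.4], valid bounds are therefore

$$\Gamma_A=U/n,\qquad\chi_A^2=\sigma_A=U\qquad\text{whenever }U\ge\textstyle\sum_i\|B_i^{-1}\|. \tag{4}$$

For $\omega>0$, set

$$\begin{aligned}
q_M&=\beta+\max\{\omega L(1+\beta),\ \alpha\sigma_A\beta(1+\omega L)/\omega\},& a_M&=\alpha(1-\alpha L\Gamma_A/2),\\
j_M&=\alpha\max\{L\sqrt{\Gamma_A},\chi_A/\omega\},& d_M&=\alpha\{\beta(1+\omega L)\chi_A+\omega\kappa_f\sqrt{\Gamma_A}\}.
\end{aligned}$$

If $f$ is bounded below and some $\omega$ satisfies

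$$q_M<1,\qquad a_M(1-q_M)>j_Md_M, \tag{5}$$

then $g^k$, $X^k_\perp$ and $Y^k_\perp$ tend to zero [12, Theorem 4.3].

## 3 Capture by Saddles under the Stability Condition

Throughout this section $H$ is symmetric, nonsingular and indefinite. We first show that a scalar switch can hold a descent flow on course for a saddle with Hessian $H$. We then realize the switch by one local ratio test.

### 3.1 A Scalar Relay

For a quadratic objective with Hessian $H$, the flow $\dot x=-(P+uI)\nabla f(x)$ moves the gradient according to

$$\dot g=-H(P+uI)g. \tag{6}$$

**Lemma 3.1 (Stabilizing a gradient direction).** *There are an invertible matrix $Z$, SPD matrices $P,Q$, a vector $w\ne0$ and positive numbers $u_0,V_*,\tau,\kappa_0$, with $P\succ2u_0I$, that have the following properties. In the coordinates $g=\xi Z(1,\varphi)$, where $\xi>0$ and $\varphi\in\mathbb R^{d-1}$, equation (6) becomes*

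$$\dot\xi=-a(\varphi,u)\xi,\qquad\dot\varphi=F(\varphi,u),$$

*with polynomial $a$ and $F$. Put $V(\varphi)=\varphi^{\mathsf T}Q\varphi$. If $|u|\le u_0$ and $V\le V_*$, then $\|\varphi\|\le1$ and $1/2\le a\le3/2$. If also $V\ge V_*/4$ and*

$$u\operatorname{sign}(w^{\mathsf T}\varphi)\ge u_0/2\quad\text{whenever }|w^{\mathsf T}\varphi|>\tau, \tag{7}$$

*then $2\varphi^{\mathsf T}QF(\varphi,u)\le-\kappa_0$.*

*Proof.* Write $[y,z]=y^{\mathsf T}H^{-1}z$. Since $H$ is indefinite, there is a $z_1$ with $[z_1,z_1]=1$ that is not an eigenvector of $H$. Extend it to a $[\cdot,\cdot]$-orthogonal basis with $[z_j,z_j]=\sigma_j=\pm1$. Some $j\ge2$ has $z_1^{\mathsf T}z_j\ne0$, since otherwise $z_1$ would be parallel to $H^{-1}z_1$. Say $j=2$. For each $j$ with $z_1^{\mathsf T}z_j=0$, apply a small circular or hyperbolic rotation, preserving $[\cdot,\cdot]$, to the pair $(z_2,z_j)$. Afterwards $z_1^{\mathsf T}z_j\ne0$ for all $j$.

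Let $Z=(z_1,\dots,z_d)$ and $\Sigma=\operatorname{diag}(\sigma_j)$, so that $H=Z\Sigma Z^{\mathsf T}$. Define

$$P=Z^{-\mathsf T}\operatorname{diag}(1,\dots,d)Z^{-1},\qquad K=\Sigma Z^{\mathsf T}Z.$$

Then $Z^{-1}H(P+uI)Z=\operatorname{diag}(j\sigma_j)+uK$. Consequently $a=1+u[K(1,\varphi)]_1$ and $F=\Lambda\varphi-u\psi(\varphi)$, where

$$\Lambda=\operatorname{diag}(1-j\sigma_j)_{j\ge2},\qquad\psi(\varphi)=[K(1,\varphi)]_{2:d}-[K(1,\varphi)]_1\varphi.$$

The diagonal entries of $\Lambda$ are distinct. The entries $\sigma_jz_j^{\mathsf T}z_1$ of $\psi_0=\psi(0)$ are nonzero. Hence $(\Lambda,\psi_0)$ is controllable, by the Vandermonde determinant. For a controllable pair, the Riccati equation

$$\Lambda^{\mathsf T}Q+Q\Lambda-Q\psi_0\psi_0^{\mathsf T}Q=-I$$

has an SPD solution [4]. With $w=Q\psi_0$,

$$2\varphi^{\mathsf T}QF=-\|\varphi\|^2+\{(w^{\mathsf T}\varphi)^2-2uw^{\mathsf T}\varphi\}-2u\varphi^{\mathsf T}Q(\psi(\varphi)-\psi_0).$$

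Choose $u_0$ so small that $P\succ2u_0I$ and, for $|u|\le u_0$ and $\|\varphi\|\le1$, the last term is at most $\|\varphi\|^2/2$ and $|a-1|\le1/2$. Choose $V_*$ so that $V\le V_*$ implies $\|\varphi\|\le1$ and $|w^{\mathsf T}\varphi|\le u_0$. Put $\kappa_0=V_*/(16\|Q\|)$ and $\tau=\kappa_0/(3u_0)$.

Under (7), the braces are nonpositive if $|w^{\mathsf T}\varphi|>\tau$, and at most $3u_0\tau=\kappa_0$ otherwise. Finally, $V\ge V_*/4$ gives $\|\varphi\|^2/2\ge2\kappa_0$. □

The expression $-\xi^2w^{\mathsf T}\varphi$ is a product of two linear forms in $g$. Let $E_0$ be the symmetric matrix of norm one for which $g^{\mathsf T}E_0g$ is a positive multiple of this expression. Choose $\tau_1\in(0,1/3]$ so that

$$|g^{\mathsf T}E_0g|\ge3\tau_1\|g\|^2\quad\text{if }\|\varphi\|\le1,\ |w^{\mathsf T}\varphi|\ge\tau/2. \tag{8}$$

Fix $M\ge2/(u_0\tau_1)$ such that $2M(P-u_0I)$ has no integer eigenvalue. Put

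$$C_0=3u_0+\|P\|,\qquad\mathcal K=\{\xi H^{-1}Z(1,\varphi):\xi\ge0,\ V(\varphi)\le V_*/8\}.$$

The set $\mathcal K$ is a closed cone with nonempty interior. We also fix a small $\varepsilon\in(0,1)$, subject to finitely many upper bounds below, and set $c_*=\varepsilon^2/(100C_0M)$. All these objects, and all constants in $O(\cdot)$ in this section, depend only on $H$.

### 3.2 The Splitting and Its Tracking Error

Let $n\ge3$, and let $\hat f_1,\dots,\hat f_n$ have globally Lipschitz gradients, with constants strictly below $\ell$. Suppose their average $f$ is bounded below and is $C^2$ near a stationary point $x^*$ with Hessian $H$. Translate so that $x^*=0$. Assume

$$\vartheta\,(\beta+1/n)\le c_*(1-\beta)^2. \tag{9}$$

For $h>0$, define

$$f_1=\hat f_1+\frac{M\vartheta}{2h}x^{\mathsf T}E_0x,\qquad f_2=\hat f_2-\frac{M\vartheta}{2h}x^{\mathsf T}E_0x,\qquad f_i=\hat f_i\quad(i\ge3). \tag{10}$$

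The average is still $f$. Take $\delta_i^0=\delta_{\max}=C_0h/\alpha$ and the SPD models given by

$$\alpha B_1^{-1}=2u_0hI,\qquad\alpha B_2^{-1}=\frac h{2M}I,\qquad\alpha B_i^{-1}=\frac h{n-2}\Big(P-u_0I-\frac1{2M}I\Big)\quad(i\ge3). \tag{11}$$

Then $\alpha\sum_i\|B_i^{-1}\|\le C_0h$. With $L=2M\vartheta/h$ and $\nu=\beta+1/n$, condition (9) reads

$$C_0hL\nu\le\varepsilon^2(1-\beta)^2/50. \tag{12}$$

**Lemma 3.2 (Stability and the single switch).** *For small $h$, condition (5) holds with bounds valid on every trajectory. Nodes $i\ge2$ always accept $d_i^k=-\alpha B_i^{-1}y_i^k$, while*

$$d_1^k=-h(u_0+u^k)y_1^k,\qquad|u^k|\le u_0.$$

*There is an $N$, independent of $h$, such that any $N$ consecutive very successful trials at node 1 bring its factor to $\delta_{\max}$.*

*Proof.* Take $h$ so small that $\sqrt n\,\ell\le L/4$ and $C_0h\ell\le\vartheta$. Then every $\nabla f_i$ is $L$-Lipschitz and

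$$\sqrt n\,\kappa_f\le L/\sqrt2+\sqrt n\,\ell\le L. \tag{13}$$

Use (4) with $U=C_0h/\alpha$, and take $\omega=(1-\beta)/(4L)$. By (12), the second entry in the maximum defining $q_M$ is at most $(1-\beta)/10$, and $a_M\ge\alpha/2$. Thus $q_M\le(1+\beta)/2$. Moreover, $j_M=4\alpha L\sqrt U/(1-\beta)$ and $d_M\le\frac54\alpha\nu\sqrt U$. Hence

$$j_Md_M\le\alpha(1-\beta)/10<a_M(1-q_M).$$

Lemma 2.1(ii) applies at node 2 because $\alpha\|B_2^{-1}\|L=\vartheta$, and at nodes $i\ge3$ because $C_0h\ell\le\vartheta$. Their factors therefore stay at the cap. The formula for $d_1^k$ follows from Lemma 2.1(i), with $u^k=-u_0$ upon rejection or at a zero tracker.

Node 1 accepts whenever $\alpha\delta_1L\le2(1-\eta_1)$. Its factor is thus at least $\min\{\delta_{\max},2\gamma_{\rm dec}(1-\eta_1)/(\alpha L)\}$. The ratio of this bound to $\delta_{\max}$ does not depend on $h$, which gives $N$. □

Define

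$$e_k=\|Y^k_\perp\|_F+\frac{4L}{1-\beta}\|X^k_\perp\|_F.$$

Mean tracking gives $\|y_i^k-g^k\|\le e_k$. Let $k_0\le\infty$ be the first round with $e_k\le\varepsilon\|g^k\|$.

**Lemma 3.3 (Relative accuracy of the trackers).** *For small $h$ and any sequence $|u^k|\le u_0$, the error $e_k$ decreases geometrically before $k_0$, and*

$$\sum_{k<k_0}\|\bar d^k\|\le\frac{\varepsilon e_0}{6L}. \tag{14}$$

*For $k\ge k_0$, with $h_n=h/n$,*

$$e_k\le\varepsilon\|g^k\|,\qquad\|\bar d^k+h_n(P+u^kI)g^k\|\le C_0\varepsilon h_n\|g^k\|. \tag{15}$$

*Proof.* Put $S_k=\sum_i\|d_i^k\|\le C_0h(\|g^k\|+e_k)$. As in [12], insert the gradients at $\bar x^k$ and $\bar x^{k+1}$ into the tracker update. Using (13),

$$\begin{aligned}
\|X_\perp^{k+1}\|_F&\le\beta(\|X_\perp^k\|_F+S_k),\\
\|Y_\perp^{k+1}\|_F&\le\beta\|Y_\perp^k\|_F+L(\|X_\perp^k\|_F+\|X_\perp^{k+1}\|_F)+LS_k/n.
\end{aligned}$$

Combining these inequalities and applying (12) gives

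$$e_{k+1}\le\frac{1+\beta}2e_k+\frac{5L\nu}{1-\beta}S_k\le\frac{3+\beta}4\max\{e_k,\varepsilon\|g^k\|\}. \tag{16}$$

Before $k_0$ we have $\|\bar d^k\|\le2C_0h_ne_k/\varepsilon$. Summing the geometric series and using (12) proves (14).

If $e_k\le\varepsilon\|g^k\|$, then for small $h$,

$$\|g^{k+1}\|\ge(1-2C_0h\ell)\|g^k\|\ge\tfrac{3+\beta}4\|g^k\|.$$

So (16) propagates the first bound in (15). The second follows because the matrices multiplying the trackers in Lemma 3.2 sum to $-h(P+u^kI)$. □

### 3.3 The Capture Theorem

For $r>0$, let $\mathcal S_r=\{x\in\mathcal K:r/2\le\|x\|\le r\}$.

**Theorem 3.4 (Capture by an arbitrary nondegenerate saddle).** *Let $n\ge3$ and let $\hat f_1,\dots,\hat f_n$ have globally Lipschitz gradients. Suppose their average $f$ is bounded below and is $C^2$ near a nondegenerate saddle $x^*=0$ with Hessian $H$. Assume (9), where $c_*>0$ depends only on $H$. For all sufficiently small $r$, and then all sufficiently small $h$, the instance (10)–(11) has the following properties, for all doubly stochastic $W_k$ with $\|W_k-J\|\le\beta$.*

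*(a) Condition (5) holds on every trajectory, and only node 1 can reject.*

*(b) There is an open subset of $\mathbb R^{n\times d}$, containing every consensus start in $\mathcal S_r$, from which $X^k\to\mathbf 1(x^*)^{\mathsf T}$ R-linearly.*

*(c) If each $f_i$ is perturbed by a function of sufficiently small $C^2$ norm, then (a) and (b) persist, with the nearby saddle of the perturbed average as the limit.*

*In particular, a consensus start drawn uniformly from the ball of radius $r$ is captured with probability at least a positive constant depending only on $H$.*

*Proof.* Part (a) is Lemma 3.2. For (b), take $\varepsilon<1/\|H^{-1}\|$ and a closed ball $\mathcal B$ about $0$ on which $\|\nabla^2f-H\|<\varepsilon$. Then $\mathcal B$ contains only one stationary point.

*Initial phase.* Consider the open set of $X^0$ such that, for some $x^\circ\in\mathcal S_r$,

$$\|\bar x^0-x^\circ\|<\varepsilon\|x^\circ\|/2,\qquad e_0<2L\|x^\circ\|. \tag{17}$$

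At the consensus start $x^\circ$, (13) gives $e_0\le L\|x^\circ\|+\|G(0)\|_F$. Since $G(0)$ does not depend on $h$, this start satisfies (17) for small $h$.

By (14), the mean stays within $\varepsilon\|x^\circ\|$ of $x^\circ$ through round $k_0$. For small $r$, on that ball $\nabla f(x)=Hx^\circ+O(\varepsilon\|x^\circ\|)$. For small $\varepsilon$, these gradients are bounded away from zero and have $\xi>0$ and $V<V_*/4$. Since $e_k$ decays geometrically before $k_0$, the round $k_0$ is finite.

Write $g^k=\xi_kZ(1,\varphi_k)$. We prove by induction that

$$0<\xi_k\le(1-h_n/4)^{k-k_0}\xi_{k_0},\qquad V(\varphi_k)\le V_*\qquad(k\ge k_0). \tag{18}$$

*One step.* Suppose (18) holds through round $k$. By (15), $\sum_{j=k_0}^k\|\bar d^j\|=O(\xi_{k_0})=O(r)$. For small $r$ the mean therefore remains in $\mathcal B$ through round $k+1$. Thus

$$g^{k+1}=g^k-h_n\{H(P+u^kI)g^k+O(\varepsilon\xi_k)\}.$$

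In the coordinates of Lemma 3.1,

$$\begin{aligned}
\xi_{k+1}&=\xi_k\{1-h_n[a(\varphi_k,u^k)+O(\varepsilon)]\},\\
\varphi_{k+1}&=\varphi_k+h_n\{F(\varphi_k,u^k)+O(\varepsilon+h_n)\}.
\end{aligned} \tag{19}$$

For small $\varepsilon$ and $h$, this proves the first part of (18) at round $k+1$. It also shows that $\varphi$ moves by $O(h_n)$ per round. Since $N$ is independent of $h$, the second part follows for small $h$ if $k<k_0+N$ or $V(\varphi_k)\le V_*/4$. Assume from now on that neither holds.

*The ratio test implements the relay.* The curvature observed by node 1 at round $j$ is

$$R^j=\frac{M\vartheta}h\,\frac{(y_1^j)^{\mathsf T}E_0y_1^j}{\|y_1^j\|^2}+\hat R^j,\qquad|\hat R^j|\le\ell.$$

For $k_0\le j\le k$, the bound (15) shows that $y_1^j\ne0$ and that this Rayleigh quotient differs from that of $g^j$ by at most $4\varepsilon$. Take $4\varepsilon\le\tau_1$ and $h\ell\le M\vartheta\tau_1$. Then (8) gives

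$$w^{\mathsf T}\varphi_j\le-\tau/2\ \Longrightarrow\ R^j\ge\frac{2\vartheta}{u_0h},\qquad\qquad w^{\mathsf T}\varphi_j\ge\tau/2\ \Longrightarrow\ R^j<0.$$

If $w^{\mathsf T}\varphi_k<-\tau$, Lemma 2.1(i) shows that node 1 either rejects or accepts a step length of at most $u_0h/2$. Hence $u^k\le-u_0/2$.

If $w^{\mathsf T}\varphi_k>\tau$, then for small $h$ we have $w^{\mathsf T}\varphi_j\ge\tau/2$ for all $k-N\le j\le k$. All these trials are very successful. By Lemma 3.2, $\delta_1^k=\delta_{\max}$, and so $u^k=u_0$.

Thus (7) holds. Lemma 3.1 and (19) yield

$$V(\varphi_{k+1})-V(\varphi_k)\le h_n\{-\kappa_0+O(\varepsilon+h_n)\}\le0,$$

which completes the induction. By (15) and (18), $\bar d^k$, $g^k$ and $e_k$ tend to zero geometrically. The mean converges to the stationary point in $\mathcal B$, and (b) follows.

*Perturbations.* The argument used four facts about the data: the Lipschitz bound $\ell$, the Hessian bound on $\mathcal B$, the bound on $e_0$ in (17), and the size and direction of $\nabla f$ on the closed balls about points of $\mathcal S_r$. The first holds with a margin. The others are strict inequalities on compact sets. All survive a small $C^2$ perturbation, as does the boundedness of $f$ from below. The Hessian at the new limit is within $\varepsilon$ of $H$ and so has the same inertia. This proves (c). □

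**The parameter condition.** Since $\vartheta\le\alpha+2(1-\eta_1)$, condition (9) holds for any $n\ge3$ and $\beta<1$ once $\alpha$ and $1-\eta_1$ are small. Since $\vartheta<2$, it also holds for every choice of test parameters once $\beta$ and $1/n$ are small. Neither case restricts $\eta_2$, $\gamma_{\rm dec}$ or $\gamma_{\rm inc}$ beyond the ranges in Section 2.

**Corollary 3.5 (Capture of a full neighborhood).** *In Theorem 3.4, let $W_k=J$. After adding to the $f_i$ suitable linear terms with zero sum, (a) still holds and every $X^0$ sufficiently close to $\mathbf 1(x^*)^{\mathsf T}$ converges to it.*

*Proof.* Choose the linear terms so that $\nabla f_2(0)=c$, $\nabla f_3(0)=-c$ and all other local gradients vanish at $0$. Lemmas 3.2 and 3.3 are unaffected. From $X^0=0$, the first round gives the consensus point

$$x^1=\frac h{n(n-2)}\Big(P-u_0I-\frac{n-1}{2M}I\Big)c.$$

The matrix is invertible by the choice of $M$, so we can arrange $x^1\in\mathcal S_r$. Also $Y^1_\perp=(G(X^1)-G(0))_\perp$, so $e_1\le L\|x^1\|$. For $X^0$ near $0$, the increment of node 1 is small whatever it decides, and the other increments depend continuously on $X^0$. Hence (17) holds at round 1, and the proof of (b) applies from that round. □

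**Proposition 3.6 (No fixed schedule explains capture).** *In Theorem 3.4, suppose every $\hat f_i$ is quadratic near $x^*$. The consensus starts in $\mathcal S_r$ that produce a given sequence $(u^k)$ lie in a proper affine subspace. For almost every such start, $(u^k)$ is not eventually periodic and node 1 rejects infinitely many nonzero trials.*

*Proof.* On the captured trajectories, all base points are $O(r)$, by (16), (18) and $\|X^k_\perp\|_F\le e_k/L$. For small $r$ they coincide with the trajectories obtained by extending the local quadratics to $\mathbb R^d$ and prescribing $(u^k)$. That iteration is affine in the start. The starts with $\bar x^k\to0$ therefore form an affine subspace or the empty set.

This set omits any eigenvector $x^\circ$ of $H$ with norm $r$ and negative eigenvalue. Indeed, (14) keeps the mean within $\varepsilon r$ of $x^\circ$ through round $k_0$, and there $f$ is below $f(0)$ by a fixed margin. From then on, (15) and $P+u^kI\succeq u_0I$ give

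$$f(\bar x^{k+1})-f(\bar x^k)\le-h_n(u_0-C_0\varepsilon-2\ell C_0^2h_n)\|g^k\|^2\le0$$

for small $\varepsilon$ and $h$.

The possible values of $u^k$ form a countable set, so only countably many sequences are eventually periodic. Finally, finitely many rejections would make $\delta_1^k$, and hence $u^k$, eventually constant. □

## 4 Reversal by Periodic Rejections

We now drop (5), and assume $W_k=J$ and $\gamma_{\rm inc}=1/\gamma_{\rm dec}=\gamma$.

### 4.1 Isotropic Designs and Their Drift

A *design* consists of $n\ge2$, real numbers $c_i$ with zero sum, numbers $b_i>0$, and the factors $\delta_i^0\le\delta_{\max}$. It assigns to a $C^2$ function $f$ with $\|\nabla^2f\|\le\ell$ the instance

$$f_i(x)=f(x)+\tfrac12c_i\|x\|^2,\qquad B_i=b_iI. \tag{20}$$

We take $\ell$ small relative to the design. This does not restrict $f$. Multiplying $c_i,b_i$ by a constant and dividing the radius factors by it gives the same iterates as dividing $f$ by that constant.

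The *nominal* decisions are those obtained by putting $R=c_i$ in (3). They do not depend on the iterates. Call the design *regular* if no nominal ratio equals $\eta_1$ or $\eta_2$. Set

$$\gamma_*=\frac{2(1-\eta_1)-\alpha(\eta_2-\eta_1)}{2(1-\eta_2)}.$$

**Lemma 4.1 (Radius cycles).** *Under the nominal decisions, each node eventually either accepts with a constant factor or alternates between rejected and very successful trials. Alternation requires $\gamma>\gamma_*$.*

*Proof.* After a last rejection the factor can only grow by the factor $\gamma$ or reach the cap, so it becomes constant. Suppose there are infinitely many rejections. Since $\rho\to1$ as $t\to0$, some rejection is followed by an acceptance. That acceptance is very successful, since otherwise the factor would never change again. The factor returns to its rejected value, and the pattern repeats.

Let $t\le t'\le\gamma t$ be the two trial lengths. Rejection implies $c>b$. By (3), $(c-\eta_2b)t\le2(1-\eta_2)$ and $(c-\eta_1b)t'>2(1-\eta_1)$. Since $bt'\le\alpha$,

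$$2(1-\eta_1)<(c-\eta_2b)t'+(\eta_2-\eta_1)bt'\le2\gamma(1-\eta_2)+\alpha(\eta_2-\eta_1).$$

This is $\gamma>\gamma_*$. □

Only finitely many nominal ratios occur, and $|R-c_i|\le\ell$. For a regular design and small $\ell$, the actual decisions therefore equal the nominal ones as long as no tracker vanishes.

Let $t_i^k$ be the nominal accepted step length, with $t_i^k=0$ upon rejection. The *nominal iteration* is (2) with $d_i^k=-t_i^ky_i^k$. Define

$$p_k=\frac1n\sum_it_i^k,\qquad m_k=\frac1n\sum_ic_it_i^k.$$

Some node has $c_i\le0$ and always accepts, so $p_k>0$. By Lemma 4.1, these sequences eventually take values $(p_e,m_e)$ at even rounds and $(p_o,m_o)$ at odd rounds. Call the design *stable* if $q=m_em_o$ satisfies $|q|<1$, and define its *drift*

$$\mu=\frac{p_e(1-m_o)+p_o(1-m_e)}{1-q}. \tag{21}$$

For $k\ge1$, write $X^k=\mathbf 1(x^k)^{\mathsf T}$, and for $k\ge2$ put $v^k=x^k-x^{k-1}$.

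**Lemma 4.2 (The sign of the drift sets the direction).** *Fix a stable design with $\mu\ne0$. There are $\zeta\in\mathbb R$ and $\omega_0>0$ such that, for small $\ell$, the nominal iteration satisfies*

$$\mathcal E_{k+2}\le\mathcal E_k-\tfrac14(\|g^k\|^2+\|z^k\|^2), \tag{22}$$

*where $z^k=v^k-\zeta g^k$ and $\mathcal E_k=f(x^k)/\mu+\omega_0\|z^k\|^2$, at every even $k\ge2$ in the periodic regime.*

*Proof.* For $k\ge1$, $\bar y^k=g^k$. For $k\ge2$, (2) then gives

$$y_i^k=g^k+c_iv^k,\qquad v^{k+1}=-p_kg^k-m_kv^k. \tag{23}$$

Take $\zeta=(m_op_e-p_o)/(1-q)$ and put $N_k=\|g^k\|+\|z^k\|$. Over two rounds, the gradient changes by $O(\ell N_k)$, with constants depending only on the design. Applying (23) twice gives

$$z^{k+2}=qz^k+O(\ell N_k),\qquad x^{k+2}-x^k=-\mu g^k+(q-m_e)z^k+O(\ell N_k).$$

Let $\kappa=|q-m_e|/|\mu|$ and $\omega_0=(1+\kappa^2)/[2(1-q^2)]$. Taylor's formula yields

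$$\mathcal E_{k+2}-\mathcal E_k\le-\|g^k\|^2+\kappa\|g^k\|\|z^k\|-\tfrac12(1+\kappa^2)\|z^k\|^2+O(\ell N_k^2).$$

The first three terms sum to at most $-\frac12(\|g^k\|^2+\|z^k\|^2)$. Taking $\ell$ small proves (22). □

Thus (22) is a descent inequality for $f$ when $\mu>0$ and an ascent inequality when $\mu<0$.

### 4.2 The Parameter Threshold and the Limit Points

**Theorem 4.3 (Exact condition for reversal).** *With perfect mixing and reciprocal radius factors, a regular stable design with $\mu<0$ exists if and only if*

$$\gamma>\gamma_*\qquad\text{and}\qquad\eta_1(2-\alpha)<1. \tag{24}$$

*In that case, one rejecting node suffices. If (24) fails, every stable design has $\mu>0$. So does every stable design with finitely many nominal rejections.*

*Proof.* With finitely many rejections, $p_e=p_o=p$ and $m_e=m_o=m\in(-1,1)$. Hence $\mu=2p/(1+m)>0$. By Lemma 4.1 this covers $\gamma\le\gamma_*$.

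If $\eta_1(2-\alpha)\ge1$, then $\vartheta\le1$, and Lemma 2.1 gives $c_it_i^k\le1$. Some $c_i$ is nonpositive, so $m_k\le1-1/n$. Both terms in the numerator of (21) are then positive.

Now assume (24). Its first inequality allows a choice

$$\vartheta<\theta'<2\gamma(1-\eta_2)+\alpha\eta_2.$$

For a large $b$, give node 1 the data $b_1=b$, $c_1=\theta'b/\alpha$ and $\delta_1^0=1/b$. By (3), it rejects at even rounds and is very successful at odd rounds, with strict inequalities. Its accepted steps have $c_1t_1^k=\theta_1:=\theta'/\gamma$.

Start all other nodes at $\delta_{\max}=1/\alpha$. For $2\le i<n$, take $b_i=\alpha$ and $c_i=\theta\in(0,\vartheta)$. These nodes always accept the length $1$. Take $c_n=-c_1-(n-2)\theta$ and $b_n=|c_n|$. Node $n$ always accepts, with $c_nt_n^k=-\alpha$. Therefore

$$m_e=\bar m-\frac{\theta_1}{2n},\qquad m_o=\bar m+\frac{\theta_1}{2n},\qquad\bar m=\frac{(n-2)\theta-\alpha+\theta_1/2}n.$$

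Since $\vartheta>1$, for large $n$ there is an interval of $\theta\in(0,\vartheta)$ on which

$$1<\bar m<\sqrt{1+\theta_1^2/(4n^2)}.$$

Choose $\theta$ in it with $(2-\theta)/(2-\alpha)\ne\eta_2$. The design is regular, $m_e,m_o>0$, and $q<1$. As $b\to\infty$, $m_e$ and $m_o$ stay fixed while $p_e,p_o\to(n-2)/n$. The numerator of (21) tends to $2(n-2)(1-\bar m)/n<0$. □

For large $b$, the design just constructed has $n\ge3$ and the following further properties.

- Node 1 has $c_1>0$ and rejects exactly at the even rounds.
- All other nodes stay at the cap and always accept, and $c_n<0$.
- The step lengths satisfy $t_1^1,t_n^1<p_o$, and $m_em_o\ne0$.

We call a regular stable design with $\mu<0$ and these properties *reversing*.

**Theorem 4.4 (Ascent from almost every start).** *Fix a reversing design. There is an $\ell_0>0$ such that, for every $C^2$ function $f$ with $\|\nabla^2f\|\le\ell_0$ and almost every $X^0\in\mathbb R^{n\times d}$, the TR method on (20) satisfies*

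$$f(x^{2K})\ge f(x^2)-|\mu|\omega_0\|z^2\|^2+\frac{|\mu|}4\sum_{j=1}^{K-1}\big(\|\nabla f(x^{2j})\|^2+\|z^{2j}\|^2\big) \tag{25}$$

*for all $K\ge1$. If $f$ is bounded above, the stationarity, consensus and tracking residuals are square summable. If $x^k$ converges, its limit is a stationary point with $\nabla^2f\preceq0$.*

*Proof.* Consider first the nominal iteration. The map $X^0\mapsto(x^1,x^2)$ is $C^1$. Up to $O(\ell)$, its differential is the linear map

$$x^1=\frac1n\sum_i(1-c_it_i^0)x_i^0,\qquad x^2-(1-m_o)x^1=\frac1n\sum_ic_i(t_i^1-p_o)x_i^0.$$

The coefficients of $x_1^0$ and $x_n^0$ are both positive in the first sum and have opposite signs in the second. For small $\ell$ the map is therefore a submersion. Since $m_k\ne0$, (23) makes each later round a $C^1$ diffeomorphism of the pair $(x^{k-1},x^k)$. Consequently, null sets of such pairs pull back to null sets of $X^0$.

A zero tracker at a node $i\ge2$ changes neither the nominal increment nor the capped factor. At node 1 and $k\ge2$, the equation $y_1^k=0$ determines $x^{k-1}$ from $x^k$, by (23), and so defines a null set. The derivatives of $y_1^0$ and $y_1^1$ with respect to $x_1^0$ are $c_1I+O(\ell)$ and $c_1(2/n-1)I+O(\ell)$. Both are invertible, so these trackers also vanish only on null sets. Hence the TR method equals the nominal iteration for almost every $X^0$.

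Sum (22) and multiply by $\mu<0$ to obtain (25). If $f$ is bounded above, the series in (25) converges. Equation (23) then bounds the odd rounds and the tracking errors $c_iv^k$, while $X^k_\perp=0$ for $k\ge1$.

By (23), any limit $x^\infty$ is stationary. Suppose $\nabla^2f(x^\infty)$ has an eigenvalue $\lambda>0$. Along its eigenvector, the two-round map has Jacobian $T_oT_e$, where

$$T_j=\begin{pmatrix}1-m_j-p_j\lambda&m_j\\1&0\end{pmatrix},\qquad\det(I-T_oT_e)=(1-q)\mu\lambda-p_ep_o\lambda^2<0.$$

Thus $T_oT_e$ has a real eigenvalue above one. By [5, Theorem 2], for a $C^1$ map with everywhere invertible Jacobian, the points whose orbits converge to a fixed point with an eigenvalue of modulus above one form a null set. Pulling this set back to $X^0$ completes the proof. □

Suppose in particular that $f$ is periodic in every coordinate and has only nondegenerate stationary points. Then $f$ is bounded, and its stationary points are finite in number modulo the periods. Since $g^k,v^k\to0$, the iterates converge. For a suitably scaled reversing design, *almost every run converges to a strict local maximizer*, although every applied step passes its local decrease test.

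**Example 4.5 (Four nodes).** Use the parameters of [12, Proposition 4.6]: $\alpha=1$, $(\eta_1,\eta_2)=(1/10,3/4)$, $\gamma=8$ and $\delta_{\max}=2$. With perfect mixing, take

$$c=(300,15,15,-330),\qquad b=(150,8,8,3000),\qquad\delta^0=(1/50,2,2,2).$$

The nominal ratio of node 1 alternates between $0$ and $10/13$. The other ratios are $1/8$, $1/8$ and $211/100$. Exact calculation gives

$$m_e=\frac{91}{100},\quad m_o=\frac{439}{400},\quad p_e=\frac{751}{12000},\quad p_o=p_e+\frac1{1600},$$

so $q=39949/40000$ and $\mu=-661/2040$. The design is reversing. It violates (5), because $\Gamma_A\ge p_e$ and $L\ge330-\ell$ force $a_M<0$.

For these thresholds, $\gamma_*\ge23/10$ at every $\alpha\le1$. The choice $\gamma=2$ in the comparison experiments of [12] therefore excludes negative drift in stable isotropic designs. It does not exclude the capture of Theorem 3.4.

## 5 Conclusions

Local acceptance can determine which kind of stationary point a decentralized TR method finds. Under (9), one ratio test can make any nondegenerate saddle attract an open set of starts while Wang's stability condition holds. The effect is open in the local objectives, so that condition cannot yield saddle avoidance even for generic problems and random starts. With perfect mixing, one periodically rejecting node can turn descent into ascent, and (24) is the exact condition for this among regular stable isotropic designs with reciprocal radius factors.

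We have not estimated $c_*$ or the width of the captured cone, and both may be small. The largest possible basin, capture with identical models at all nodes, and the reversal threshold on sparse networks are not settled here.
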